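# The Exact Minimax Saddle Gap of Proximal Point Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

A worst-case bound can be tight for one algorithm and still be far from what its oracle allows. Berg Thomsen, Upadhyaya, Goujaud, Dieuleveut and Taylor proved Kim's conjecture that $N$ steps of the accelerated proximal point method with stepsize $\beta$ give a saddle gap of at most $(R_u^2+R_v^2)/(4\beta N)$. Here $R_u$ and $R_v$ bound the initial distances to a saddle point in the two variables.

We determine the best guarantee available to any method using the same resolvent calls, for every horizon, every stepsize sequence and every pair of distances. For a constant stepsize and $R_u\ge R_v$, it equals
$$
\min_{\rho\ge1}\frac{R_u^2+\rho^2R_v^2}{4\beta\sum_{k=1}^N\min\{\rho,\theta_k\}}
\;\le\;\frac{R_uR_v}{2\beta N}+\frac{R_u^2}{\beta(N+1)^2},
$$
where $(\theta_k)$ is Nesterov's momentum sequence. The earlier bound is the case $\rho=1$, and the gain over it reaches a factor of at least $N/4$ when $R_v=0$. The value is attained by a new single-loop method with a short Lyapunov proof. The matching lower bound covers all deterministic methods and, on $\ell^2$, all randomized methods.

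## 1 Introduction

A sharp convergence proof describes one algorithm completely, but does not say whether another algorithm could do more with the same information. The question is most pressing when the proof uses only part of the problem structure. Proximal methods for saddle problems are an example: they are usually analyzed through monotonicity, which makes no distinction between the minimizing and the maximizing variable.

Concretely, consider
$$
\min_{u\in\mathcal H_1}\max_{v\in\mathcal H_2}\Phi(u,v),
$$
where $\Phi$ is convex–concave, with saddle subdifferential $\mathcal M$ and saddle point $(u_\star,v_\star)$. Starting from $y_1=y_0=x_0=(u_0,v_0)$, the accelerated proximal point method of Kim [10] computes, for $k\ge1$,
$$
x_k=(\mathrm{Id}+\beta\mathcal M)^{-1}(y_k),\qquad
y_{k+1}=x_k+\frac{k-1}{k+1}\,(x_k-2x_{k-1}+y_{k-1}).
\tag{APPM}
$$
Writing $x_k=(u_k,v_k)$, Berg Thomsen et al. [2, Theorem 3] proved the estimate
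$$
\Phi(u_N,v_\star)-\Phi(u_\star,v_N)\le\frac{\|u_0-u_\star\|^2+\|v_0-v_\star\|^2}{4\beta N},
\tag{1}
$$
which Kim had conjectured. To our knowledge, this is the best previous guarantee for the saddle gap with this oracle.

This paper shows that (1) is optimal only when the two distances are nearly equal, and finds the optimal bound in every case.

**Contributions.** **(i)** We introduce a proximal point method with a parameter $\rho\ge1$, and bound its gap for arbitrary stepsizes and comparison points (Theorem 1). The choice $\rho=1$ with a constant stepsize recovers (APPM) and (1). **(ii)** We prove that the best choice of $\rho$, which depends on the distance bounds only through their ratio, is exactly minimax optimal (Theorem 2). **(iii)** For a constant stepsize, we show that the optimal value is strictly below (1) if and only if $|R_u^2-R_v^2|>(R_u^2+R_v^2)/N$, and we determine its order (Proposition 3).

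**Related work and scope.** The closest result is (1), whose proof also uses a Lyapunov function. APPM is a Halpern iteration [4, 14]. Park and Ryu [18] proved that it is exactly optimal for the residual of a monotone inclusion, which is a different criterion. Gu and Yang [7] found the exact ergodic rate of the relaxed proximal point method for variational inequalities.

For convex minimization, the optimal proximal method is Güler's second method [8], extended to variable stepsizes in [1, 16]. Its exact optimality is due to Jang, Das Gupta and Ryu [9]. Their value is the endpoint $R_v=0$ of Theorem 2, and we claim no novelty for that value.

It is known, up to constant or logarithmic factors, that unbalanced saddle problems benefit from treating the variables differently. For smooth problems with gradient oracles, this is achieved by accelerated proximal outer loops [11, 13, 15, 19]. The loop of Podlipnova et al. [19] averages one variable and returns the last iterate of the other, as our method does, but it regularizes the two variables at different scales. Shugart and Altschuler [20] showed that asymmetric methods are strictly faster than symmetric ones on quadratic problems. Our contribution is the exact value for general convex–concave functions with the ordinary resolvent.

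The inequalities in our certificate are the convex–concave interpolation conditions of Krivchenko, Gasnikov and Kovalev [12, Theorem 3.2]; only their necessity is used. The lower bound follows the resisting-oracle and zero-chain approach [3, 5, 9, 17], with a new family of hard functions. Matching a hard instance to a dual certificate is a standard idea in performance estimation [6].

**Organization.** Section 2 fixes the function class and the oracle model. Section 3 presents the method and its certificate, and Section 4 states the exact minimax value. Appendix A proves the upper bound, Appendix B the lower bound, and Appendix C the explicit estimates.

**Notation.** Definitions are marked by $\triangleq$. The set $[\![n,m]\!]$ consists of the integers from $n$ to $m$, and $\Delta_n$ is the unit simplex of $\mathbb R^n$. The spaces $\mathcal H_1,\mathcal H_2$ are real Hilbert spaces, and the components of $y\in\mathcal H_1\times\mathcal H_2$ are $y^u$ and $y^v$. For stepsizes $\beta_1,\dots,\beta_N>0$, we set $B_N\triangleq\sum_{k=1}^N\beta_k$.

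## 2 Saddle gaps and proximal methods

This section specifies the problems and algorithms over which the worst case is taken.

### 2.1 Saddle functions

Let $\Phi:\mathcal H_1\times\mathcal H_2\to[-\infty,+\infty]$ be convex in $u$ and concave in $v$. We write $(p,s)\in\mathcal M(u,v)$ if $\Phi(u,v)$ is finite and, for all $u'$ and $v'$,
$$
\Phi(u',v)\ge\Phi(u,v)+\langle p,u'-u\rangle,\qquad
\Phi(u,v')\le\Phi(u,v)-\langle s,v'-v\rangle .
\tag{2}
$$
The operator $\mathcal M$ is monotone, and its zeros are the saddle points of $\Phi$. Let $\mathcal S$ be the class of those $\Phi$ for which $\mathcal M$ is maximally monotone. It contains every function covered by [2, Theorem 3].

### 2.2 Methods and their worst case

Fix $x_0=(u_0,v_0)$, a horizon $N\ge1$ and stepsizes $\beta_1,\dots,\beta_N>0$. A *method* $\mathcal A$ makes $N$ oracle calls. In the $k$th call it chooses a point $y$ and a stepsize $\beta\in(0,\beta_k]$, and receives
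$$
x=(\mathrm{Id}+\beta\mathcal M)^{-1}(y)\quad\text{and}\quad\Phi(x).
$$
It then outputs a point $(\hat u,\hat v)$. The queries and the output are arbitrary functions of the earlier answers. For a randomized method, they are measurable functions of the earlier answers and a random seed. No linear-span condition is imposed.

For $R_u,R_v\ge0$, define
$$
\mathrm{Err}(\mathcal A;R_u,R_v)\triangleq\sup\ \mathbb E\big[\Phi(\hat u,v_\star)-\Phi(u_\star,\hat v)\big].
$$
The supremum runs over all $\Phi\in\mathcal S$ and all saddle points with $\|u_0-u_\star\|\le R_u$ and $\|v_0-v_\star\|\le R_v$. The method may depend on $R_u$ and $R_v$.

Passing to $(v,u)\mapsto-\Phi(u,v)$ exchanges the variables and preserves both the resolvent and the gap. It therefore suffices to treat $R_u\ge R_v$.

## 3 A proximal point method with capped momentum

The method follows Güler's momentum schedule, truncated at a level $\rho$.

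### 3.1 The method and its gap bound

For $\rho>0$, set $A_0=0$ and
$$
t_k\triangleq\min\Big\{\rho,\ \frac{1+\sqrt{1+4A_{k-1}/\beta_k}}2\Big\},\qquad
A_k\triangleq A_{k-1}+\beta_kt_k .
\tag{3}
$$
We write $A_k(\rho)$ when the dependence on $\rho$ matters. The second entry of the minimum is at least $1$, and is the positive root of $\beta_kt^2=A_{k-1}+\beta_kt$. Hence
$$
t_k\le\rho\quad\text{and}\quad\beta_kt_k^2\le A_k,\qquad\text{with at least one equality.}
\tag{4}
$$

Now let $\rho\ge1$, so that $t_k\ge1$, and define
$$
\eta_k\triangleq\frac{\beta_kt_k}{A_k},\qquad \zeta_k\triangleq\frac{\beta_kt_k^2}{A_k}.
$$
Then $0<\eta_k\le\zeta_k\le1$, $\ \eta_1=\zeta_1=1$ and $A_{k-1}=(1-\eta_k)A_k$.

Initialize $z_0=u_0$, $w_0=\bar v_0=v_0$, $p_0=0$ and $s_0=0$. The *capped proximal point method* is
$$
\begin{aligned}
y_k^u&=\eta_kz_{k-1}+(1-\eta_k)u_{k-1}+\beta_k(1-\zeta_k)p_{k-1},\\
y_k^v&=\zeta_kw_{k-1}+(1-\zeta_k)v_{k-1}+\beta_k(1-\eta_k)s_{k-1},\\
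x_k&=(u_k,v_k)=(\mathrm{Id}+\beta_k\mathcal M)^{-1}(y_k),\qquad (p_k,s_k)=(y_k-x_k)/\beta_k,\\
z_k&=z_{k-1}-\frac{2A_k}{t_k}\,\hat p_k,\qquad \hat p_k\triangleq p_k-(1-\zeta_k)p_{k-1},\\
w_k&=w_{k-1}-\frac{2A_k}{\rho^2}\,\hat s_k,\qquad \hat s_k\triangleq s_k-(1-\eta_k)s_{k-1},\\
\bar v_k&=(1-\eta_k)\bar v_{k-1}+\frac1{t_k}\big(v_k-(1-\zeta_k)v_{k-1}\big).
\end{aligned}
\tag{CPPM}
$$
Its output is $(u_N,\bar v_N)$. Each iteration uses one resolvent call, a fixed number of stored vectors and no function values.

**Theorem 1 (CPPM gap bound).** *Let $\Phi\in\mathcal S$ and $\rho\ge1$, and let the stepsizes be positive. For every $N\ge1$ and every $(u,v)\in\mathcal H_1\times\mathcal H_2$,*
$$
\Phi(u_N,v)-\Phi(u,\bar v_N)\le\frac{\|u_0-u\|^2+\rho^2\|v_0-v\|^2}{4A_N(\rho)} .
$$

No finiteness assumption is needed, since the proof gives $\Phi(u_N,v)<+\infty$ and $\Phi(u,\bar v_N)>-\infty$.

*Remark 1 (Comparison with APPM).* Let $\rho=1$ and $\beta_k=\beta$. Then $A_k=k\beta$, $\eta_k=\zeta_k=1/k$, $\bar v_k=v_k$ and $(z_k,w_k)=x_0-2k(y_k-x_k)$. Consequently
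$$
(k+1)y_{k+1}=x_0+k(2x_k-y_k).
$$
Subtracting two consecutive identities gives (APPM), so Theorem 1 contains (1).

No better analysis of APPM is possible, for any pair of distances. Take $\Phi(u,v)=(R_u|u|-R_v|v|)/(2\beta N)$ on $\mathbb R^2$ and $x_0=(R_u,R_v)$. Then $x_k=(1-\frac k{2N})x_0$ for $k\le N$, and (1) is an equality.

*Remark 2 (Comparison with rescaling).* The gain for $\rho>1$ does not come from a change of variables. Running APPM in rescaled variables requires a resolvent with separate stepsizes $\beta^u,\beta^v$, and gives the bound $(R_u^2/\beta^u+R_v^2/\beta^v)/(4N)$. This improves on (1) only if one of the stepsizes exceeds $\beta$. CPPM calls the original resolvent.

### 3.2 The certificate

For $k\ge1$, define the affine functions
$$
\ell_k(v)\triangleq\Phi(x_k)-\langle s_k,v-v_k\rangle,\qquad
m_k(u)\triangleq\Phi(x_k)+\langle p_k,u-u_k\rangle,
$$
and set $\ell_0=m_0=0$. Let $C_{i,j}\triangleq\ell_i(v_j)-m_j(u_i)$, so that $C_{i,i}=0$. Since $(p_k,s_k)\in\mathcal M(x_k)$, the inequalities (2) give $m_j(u_i)\le\Phi(u_i,v_j)\le\ell_i(v_j)$. Thus
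$$
C_{i,j}\ge0\qquad(i,j\ge1).
$$

Set $M_0=0$ and $M_k\triangleq M_{k-1}+\frac{A_k}{t_k}\big(m_k-(1-\zeta_k)m_{k-1}\big)$. The Lyapunov function is
$$
\mathcal V_k(u,v)\triangleq A_k\ell_k(v)-M_k(u)+\frac14\|z_k-u\|^2+\frac{\rho^2}4\|w_k-v\|^2 .
$$

**Lemma 1 (One-step identity).** *For every $k\ge1$ and every $(u,v)$,*
$$
\mathcal V_{k-1}(u,v)-\mathcal V_k(u,v)
=\frac{A_k}{\zeta_k}\Big((1-\zeta_k)C_{k,k-1}+(1-\eta_k)C_{k-1,k}\Big)
+A_k^2\Big(\frac1{t_k^2}-\frac1{\rho^2}\Big)\|\hat s_k\|^2 .
$$

The sum $C_{k,k-1}+C_{k-1,k}\ge0$ is the monotonicity inequality between $x_{k-1}$ and $x_k$. For $\rho=1$ the two multipliers agree, and the decrement uses only monotonicity, as in [2]. For $\rho>1$ and $k\ge2$ they differ. This is where the convex–concave structure enters.

## 4 The exact minimax saddle gap

Optimizing Theorem 1 over $\rho$ gives a bound that no method can improve.

### 4.1 A matching lower bound

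For $R_u\ge R_v\ge0$ with $R_u>0$, define
$$
\mathcal G\triangleq\min_{\rho\ge1}\frac{R_u^2+\rho^2R_v^2}{4A_N(\rho)} .
\tag{5}
$$
The minimum exists because $A_N(\rho)$ is continuous, and constant for large $\rho$.

**Theorem 2 (Exact minimax saddle gap).** *Let $N\ge1$, $\beta_1,\dots,\beta_N>0$, and $R_u\ge R_v\ge0$ with $R_u>0$. If $\rho$ attains the minimum in (5), then $\mathrm{Err}(\mathrm{CPPM};R_u,R_v)\le\mathcal G$. Conversely,*
$$
\mathrm{Err}(\mathcal A;R_u,R_v)\ge\mathcal G
$$
*in each of the following cases:*

1. *$\mathcal A$ is any deterministic method, and $\mathcal H_1,\mathcal H_2$ have dimension at least $2N+2$;*
2. *$\mathcal A$ is any randomized method, and $\mathcal H_1=\mathcal H_2=\ell^2$.*

*The lower bound holds already over real-valued continuous functions in $\mathcal S$.*

*Remark 3 (Restricted duality gap).* Consider the supremum of $\Phi(\hat u,v)-\Phi(u,\hat v)$ over $\|u-u_0\|\le R_u$ and $\|v-v_0\|\le R_v$. It dominates the saddle gap, and Theorem 1 bounds it. Its minimax value is therefore also $\mathcal G$.

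### 4.2 Size of the improvement

Let $\theta_0=0$ and $\theta_k\triangleq\frac12\big(1+\sqrt{1+4\theta_{k-1}^2}\,\big)$. By induction, $\sum_{i=1}^k\theta_i=\theta_k^2$ and $\frac{k+1}2\le\theta_k\le k$ for $k\ge1$.

**Proposition 3 (Explicit estimates).** *Let $R_u\ge R_v\ge0$ with $R_u>0$.*

*(a) For arbitrary stepsizes,*
$$
\frac{R_uR_v}{2B_N}\le\mathcal G\le\frac{R_u^2+R_v^2}{4B_N}.
$$
*The second inequality is strict if and only if $B_N(R_u^2-R_v^2)>\beta_1(R_u^2+R_v^2)$.*

*(b) If $\beta_k=\beta$ for all $k$, then $A_N(\rho)=\beta\sum_{k=1}^N\min\{\rho,\theta_k\}$, and*
$$
\max\Big\{\frac{R_uR_v}{2\beta N},\ \frac{R_u^2}{4\beta\theta_N^2}\Big\}\le\mathcal G\le\frac{R_uR_v}{2\beta N}+\frac{R_u^2}{\beta(N+1)^2}.
$$
*CPPM meets this upper bound with the explicit choice $\rho=\dfrac{(N+1)R_u}{2R_u+(N-1)R_v}$.*

With a constant stepsize, the number of calls needed to reach gap $\epsilon$ is thus
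$$
\Theta\Big(1+\frac{R_uR_v}{\beta\epsilon}+\frac{R_u}{\sqrt{\beta\epsilon}}\Big),
$$
whereas APPM needs $(R_u^2+R_v^2)/(4\beta\epsilon)$ calls in the worst case. For example, when $N=100$ and $R_v=R_u/100$, the bound in (b) is more than sixteen times smaller than (1).

## 5 Conclusion

The best saddle-gap guarantee obtainable from resolvent calls is the one-dimensional minimum (5). Kim's method is exactly optimal when the two initial distances are nearly equal, and Güler's rate is optimal when one of them vanishes. Capping the momentum gives an optimal method throughout the range between them. Theorem 1 holds for every cap, while the optimal cap uses the ratio of the distance bounds. We have not treated strongly convex–concave functions, inexact resolvents, or randomized methods in a fixed finite dimension.

## Appendix A. Certificate proofs

### A.1 The one-step identity

*Proof of Lemma 1.* Drop the index $k$ from $A_k,t_k,\eta_k,\zeta_k,\beta_k,\hat p_k,\hat s_k$. Since $A_{k-1}=(1-\eta)A$, we can write $\mathcal V_k-\mathcal V_{k-1}=D_1+D_2$, where
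$$
\begin{aligned}
D_1(u,v)&=A\big(\ell_k(v)-(1-\eta)\ell_{k-1}(v)\big)-\frac At\big(m_k(u)-(1-\zeta)m_{k-1}(u)\big),\\
D_2(u,v)&=\frac14\big(\|z_k-u\|^2-\|z_{k-1}-u\|^2\big)+\frac{\rho^2}4\big(\|w_k-v\|^2-\|w_{k-1}-v\|^2\big).
\end{aligned}
$$
The sum $D_1+D_2$ is affine. Its gradients in $u$ and $v$ are
$$
-\frac At\hat p-\frac12(z_k-z_{k-1})=0,\qquad -A\hat s-\frac{\rho^2}2(w_k-w_{k-1})=0 .
$$
It is therefore constant, and we may evaluate it at
$$
\tilde u\triangleq\frac{u_k-(1-\eta)u_{k-1}}\eta,\qquad
\tilde v\triangleq\frac{v_k-(1-\zeta)v_{k-1}}\zeta .
$$

These points are affine combinations of iterates, the functions $\ell_i,m_i$ are affine, and $t\eta=\zeta$. Expanding gives
$$
D_1(\tilde u,\tilde v)=\frac A\zeta\Big(C_{k,k}-(1-\zeta)C_{k,k-1}-(1-\eta)C_{k-1,k}+(1-\eta)(1-\zeta)C_{k-1,k-1}\Big),
$$
in which the first and last terms vanish.

Next, substitute $u_k=y_k^u-\beta p_k$ and $v_k=y_k^v-\beta s_k$ into the definitions of $\tilde u,\tilde v$. The formulas for $y_k$ yield
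$$
\tilde u=z_{k-1}-\frac\beta\eta\hat p=z_{k-1}-\frac At\hat p,\qquad
\tilde v=w_{k-1}-\frac\beta\zeta\hat s=w_{k-1}-\frac A{t^2}\hat s .
$$
Thus $\tilde u$ is the midpoint of $z_{k-1}$ and $z_k$, so the first part of $D_2$ vanishes. What remains is
$$
D_2(\tilde u,\tilde v)=\frac{\rho^2A^2}4\Big[\Big(\frac1{t^2}-\frac2{\rho^2}\Big)^2-\frac1{t^4}\Big]\|\hat s\|^2
=A^2\Big(\frac1{\rho^2}-\frac1{t^2}\Big)\|\hat s\|^2 .
$$
Adding the two expressions and changing sign proves the identity. ∎

### A.2 From the Lyapunov function to the gap

*Proof of Theorem 1.* The right-hand side in Lemma 1 is nonnegative. For $k=1$, the terms $C_{1,0}$ and $C_{0,1}$ have zero coefficients. Summing over $k$ and dropping the squares in $\mathcal V_N$, we obtain
$$
A_N\ell_N(v)-M_N(u)\le\mathcal V_0(u,v)=\frac14\big(\|u_0-u\|^2+\rho^2\|v_0-v\|^2\big).
\tag{6}
$$

Unrolling the recursions gives $M_N=\sum_{k=1}^N\omega_km_k$ and $A_N\bar v_N=\sum_{k=1}^N\omega_kv_k$, with the same weights
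$$
\omega_N=\frac{A_N}{t_N},\qquad
\omega_k=\frac{A_k}{t_k}-\frac{A_{k+1}}{t_{k+1}}(1-\zeta_{k+1})\quad(k<N).
$$
Because $\zeta_1=1$, their sum is $\sum_kA_k\zeta_k/t_k=\sum_k\beta_kt_k=A_N$.

The weights are nonnegative. This is clear for $k=N$ and when $\zeta_{k+1}=1$. Otherwise (4) gives $t_{k+1}=\rho\ge t_k$, and then
$$
\frac{A_{k+1}}{t_{k+1}}(1-\zeta_{k+1})\le\frac{A_{k+1}}{t_{k+1}}(1-\eta_{k+1})=\frac{A_k}{t_{k+1}}\le\frac{A_k}{t_k}.
$$

By (2), each point $(v_k,m_k(u))$ lies in the hypograph of the concave function $\Phi(u,\cdot)$. Averaging with the weights $\omega_k/A_N$ gives $M_N(u)\le A_N\Phi(u,\bar v_N)$. Also by (2), $\Phi(u_N,v)\le\ell_N(v)$. Substituting both bounds into (6) completes the proof. ∎

## Appendix B. Lower-bound proofs

By translation, assume $x_0=0$. We first describe a family of functions with explicit resolvents. We then choose its parameters so that each call reveals at most one new direction in each variable.

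### B.1 A family of saddle functions

Fix $\kappa>0$ and triples $(c_j,a_j,b_j)\in\mathbb R\times\mathcal H_1\times\mathcal H_2$ for $j\in[\![1,n]\!]$. Write $c(\lambda)=\sum_j\lambda_jc_j$, and define $a(\lambda)$ and $b(\lambda)$ in the same way. Let
$$
L(u,v,\lambda)\triangleq c(\lambda)+\langle a(\lambda),u\rangle-\frac1{2\kappa}\|v-b(\lambda)\|^2,\qquad
\Phi^{[n]}(u,v)\triangleq\max_{\lambda\in\Delta_n}L(u,v,\lambda).
$$

**Lemma 2 (Resolvent formula).** *The function $\Phi^{[n]}$ is real-valued, continuous, and belongs to $\mathcal S$. Given a query $y$ and a stepsize $\beta>0$, let $\lambda$ maximize*
$$
Q(\lambda)\triangleq c(\lambda)+\langle a(\lambda),y^u\rangle-\frac\beta2\|a(\lambda)\|^2-\frac{\|y^v-b(\lambda)\|^2}{2(\beta+\kappa)}
$$
*over $\Delta_n$, and set*
$$
p=a(\lambda),\qquad s=\frac{y^v-b(\lambda)}{\beta+\kappa},\qquad (u,v)=y-\beta(p,s).
$$
*Then the oracle returns $(u,v)$ and the value $L(u,v,\lambda)$.*

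*Proof.* The function $L$ is continuous, affine in $u$ and jointly concave in $(v,\lambda)$, and $\Delta_n$ is compact and convex. Hence $\Phi^{[n]}$ is real-valued, continuous and convex–concave.

We have $v-b(\lambda)=\kappa s$, and therefore
$$
\partial_jQ(\lambda)=c_j+\langle a_j,u\rangle+\langle b_j,s\rangle=\partial_{\lambda_j}L(u,v,\lambda).
\tag{7}
$$
Optimality of $\lambda$ thus gives $\langle\nabla_\lambda L(u,v,\lambda),\lambda'-\lambda\rangle\le0$ for all $\lambda'\in\Delta_n$. Since $\nabla_vL(u,v,\lambda)=-s$, joint concavity yields
$$
L(u,v',\lambda')\le L(u,v,\lambda)-\langle s,v'-v\rangle\qquad(v'\in\mathcal H_2,\ \lambda'\in\Delta_n).
$$
Taking $v'=v$ shows that $\Phi^{[n]}(u,v)=L(u,v,\lambda)$. Maximizing over $\lambda'$ then gives the second inequality in (2). The first follows from
$$
\Phi^{[n]}(u',v)\ge L(u',v,\lambda)=\Phi^{[n]}(u,v)+\langle p,u'-u\rangle .
$$
Thus $(p,s)\in\mathcal M(u,v)$ and $y\in(\mathrm{Id}+\beta\mathcal M)(u,v)$. As $y$ was arbitrary, $\mathrm{Id}+\beta\mathcal M$ is surjective. By Minty's theorem, the monotone operator $\mathcal M$ is maximal. ∎

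### B.2 Choice of the scalar parameters

**Lemma 3 (Parameters).** *Let $0<G<\mathcal G$. There are $\kappa>0$, $\ c_1>\dots>c_{N+1}=G$, $\ \alpha_1,\dots,\alpha_{N+1}>0$ and $\gamma_1,\dots,\gamma_N\ge0$ such that*
$$
c_k-c_{k+1}>\max\Big\{0,\ \beta_k\alpha_k^2-\frac{\gamma_k^2}{\beta_k+\kappa}\Big\}\qquad(k\in[\![1,N]\!]),
\tag{8}
$$
$$
\sum_{k=1}^{N+1}\frac{c_k^2}{\alpha_k^2}\le R_u^2,\qquad 4\sum_{k=1}^N\gamma_k^2\le R_v^2 .
\tag{9}
$$

*Proof.* First observe that
$$
4GA_N(\rho)<R_u^2+\rho^2R_v^2\qquad\text{for all }\rho>0 .
\tag{10}
$$
For $\rho\ge1$, this follows from $G<\mathcal G$. For $\rho<1$, we have $A_N(\rho)=\rho B_N=\rho A_N(1)$. The claim then follows from the case $\rho=1$, because
$$
R_u^2+\rho^2R_v^2-\rho(R_u^2+R_v^2)=(1-\rho)(R_u^2-\rho R_v^2)\ge0 .
$$

Let $\mathcal D$ be the convex set of pairs $(d,h)\in\mathbb R_+^N\times\mathbb R_+^N$ with $d_k+h_k>0$ for all $k$. On $\mathcal D$, set $c_k=G+\sum_{i=k}^Nd_i$ for $k\in[\![1,N+1]\!]$, and define
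$$
X(d,h)\triangleq\sum_{k=1}^N\frac{\beta_kc_k^2}{d_k+h_k},\qquad
Y(d,h)\triangleq4\sum_{k=1}^N\beta_kh_k .
$$
Both functions are convex.

*Step 1: for every $\rho>0$, some point of $\mathcal D$ satisfies $X+\rho^2Y=4GA_N(\rho)$.* Start from $c_{N+1}=G$. For $k=N,\dots,1$, choose
$$
(d_k,h_k)=
\begin{cases}
\big(c_{k+1}/(2t_k-1),\ 0\big)&\text{if }\beta_kt_k^2=A_k,\\[1mm]
\big(0,\ c_{k+1}/(2t_k)\big)&\text{otherwise.}
\end{cases}
$$
In the first case $t_k\ge1$, and in the second case $t_k=\rho$ by (4). In both cases $c_k=2t_k(d_k+h_k)$. It follows that
$$
\frac{\beta_kc_k^2}{d_k+h_k}+4\rho^2\beta_kh_k=4\beta_kt_kc_k-4A_kd_k,
$$
since both sides equal $2\beta_kt_kc_k$ in the first case and $4\beta_kt_kc_k$ in the second. The right-hand side is $4(A_kc_{k+1}-A_{k-1}c_k)$, so the sum over $k$ telescopes to $4GA_N$.

*Step 2: some point of $\mathcal D$ satisfies $X<R_u^2$ and $Y\le R_v^2$.* If $R_v=0$, take $\rho$ so large that the first case of Step 1 applies for every $k$. Then $Y=0$, and $X<R_u^2$ by (10).

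Now let $R_v>0$ and suppose the claim fails. Then $(R_u^2,R_v^2)$ lies outside the nonempty convex set
$$
\{(X',Y'):\ X'>X(d,h),\ Y'\ge Y(d,h)\text{ for some }(d,h)\in\mathcal D\}.
$$
By separation, there is $(n_1,n_2)\ne0$ such that
$$
n_1R_u^2+n_2R_v^2\le n_1X+n_2Y\qquad\text{on }\mathcal D .
$$
Here $n_1,n_2\ge0$, because the set is stable under increasing either coordinate. Each possibility is contradictory:

- If $n_1=0$, any point with $h=0$ gives $R_v^2\le0$.
- If $n_2=0$, taking $d=0$ and all $h_k\to\infty$ gives $R_u^2\le0$.
- If $n_1,n_2>0$, Step 1 with $\rho^2=n_2/n_1$ contradicts (10).

*Step 3: strict inequalities.* Take $(d,h)$ from Step 2, and set $\alpha_k^2=(d_k+h_k)/\beta_k$ and $\gamma_k^2=\beta_kh_k$. Then
$$
c_k-c_{k+1}=\beta_k\alpha_k^2-\frac{\gamma_k^2}{\beta_k}\ge0,\qquad
\sum_{k=1}^N\frac{c_k^2}{\alpha_k^2}=X<R_u^2,\qquad
4\sum_{k=1}^N\gamma_k^2=Y\le R_v^2 .
$$
Replace $c_k$ by $c_k+(N+1-k)\delta$, with $\delta>0$ small enough that the middle sum stays below $R_u^2$. Then (8) holds at $\kappa=0$, and hence for small $\kappa>0$. Finally, take $\alpha_{N+1}$ large enough for (9). ∎

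### B.3 One new direction per call

Fix the parameters of Lemma 3 and put $\gamma_{N+1}=0$. Let $e_1,\dots,e_{N+1}\in\mathcal H_1$ and $f_1,\dots,f_{N+1}\in\mathcal H_2$ be orthonormal families. Define
$$
a_j\triangleq\alpha_je_j,\qquad b_j\triangleq\gamma_jf_j+2\sum_{i<j}\gamma_if_i\qquad(j\in[\![1,N+1]\!]),
$$
and add the last triple $(c_{N+2},a_{N+2},b_{N+2})\triangleq(0,0,b_{N+1})$.

The hard function is $\Phi\triangleq\Phi^{[N+2]}$. For $k\le N$, the truncation $\Phi^{[k]}$ uses the first $k$ triples. It therefore depends only on the vectors $e_i,f_i$ with $i\le k$.

**Lemma 4 (Truncation).** *There is $\varepsilon_0>0$, independent of the orthonormal families, with the following property. Let $k\in[\![1,N]\!]$ and $\beta\in(0,\beta_k]$, and suppose that*
$$
|\langle e_i,y^u\rangle|\le\varepsilon_0,\qquad|\langle f_i,y^v\rangle|\le\varepsilon_0\qquad(i\in[\![k,N+1]\!]).
$$
*Then $\Phi$ and $\Phi^{[k]}$ give the same oracle answer to $(y,\beta)$.*

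*Proof.* Let $\lambda$ maximize $Q$ over $\Delta_k$, and extend it by zeros to a point of $\Delta_{N+2}$. By Lemma 2, it suffices to show that $\lambda$ also maximizes $Q$ over $\Delta_{N+2}$. Since $Q$ is concave, this amounts to
$$
\partial_jQ(\lambda)\le\sum_i\lambda_i\,\partial_iQ(\lambda)\qquad\text{for all }j\in[\![1,N+2]\!].
$$
The inequality holds for $j\le k$. It is therefore enough to prove $\partial_jQ(\lambda)\le\partial_kQ(\lambda)$ for $j>k$.

For such $j$, we have $b_j-b_k=\gamma_kf_k+\sum_{i>k}\nu_i\gamma_if_i$ with $\nu_i\in\{0,1,2\}$. As $\lambda$ is supported on $[\![1,k]\!]$,
$$
\langle a_j-a_k,a(\lambda)\rangle=-\lambda_k\alpha_k^2,\qquad
\langle b_j-b_k,b(\lambda)\rangle=\lambda_k\gamma_k^2 .
$$
Using (7), the bound $c_j\le c_{k+1}$ and the hypothesis on $y$, we obtain
$$
\partial_jQ(\lambda)-\partial_kQ(\lambda)\le
c_{k+1}-c_k+\lambda_k\Big(\beta\alpha_k^2-\frac{\gamma_k^2}{\beta+\kappa}\Big)
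+2\varepsilon_0\Big(\max_i\alpha_i+\frac1\kappa\sum_i\gamma_i\Big).
$$
The coefficient of $\lambda_k$ increases with $\beta$, and $\lambda_k\in[0,1]$. That term is thus at most the maximum in (8). Since the $N$ inequalities (8) are strict, a single small $\varepsilon_0$ makes the right-hand side negative for all $k$. ∎

### B.4 The adversary

*Proof of Theorem 2.* The upper bound is Theorem 1 at $(u,v)=(u_\star,v_\star)$. For the lower bound, fix a method $\mathcal A$, a number $G\in(0,\mathcal G)$ and the parameters of Lemma 3.

*The saddle point.* For any choice of the orthonormal families, set
$$
u_\star\triangleq-\sum_{j=1}^{N+1}\frac{c_j}{\alpha_j}e_j,\qquad
v_\star\triangleq b_{N+1}=2\sum_{j=1}^N\gamma_jf_j .
$$
By (9), $\|u_\star\|\le R_u$ and $\|v_\star\|\le R_v$. We have $c_j+\langle a_j,u_\star\rangle=0$ for every $j\in[\![1,N+2]\!]$, which gives the first inequality below. Evaluating $L$ at the last two vertices of $\Delta_{N+2}$ gives the second:
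$$
\Phi(u_\star,v)\le0,\qquad
\Phi(u,v_\star)\ge\max\big\{0,\ G+\alpha_{N+1}\langle e_{N+1},u\rangle\big\}
\qquad\text{for all }u,v.
\tag{11}
$$
In particular, $(u_\star,v_\star)$ is a saddle point of $\Phi$.

*Choice of the directions.* Fix a small $\varepsilon\in(0,\varepsilon_0]$. Consider an auxiliary run of $\mathcal A$ in which the $k$th call is answered using $\Phi^{[k]}$. Denote its query points by $y_1,\dots,y_N$ and its output by $y_{N+1}$.

The points $y_1,\dots,y_k$ depend only on the seed and on the vectors $e_i,f_i$ with $i<k$. We can therefore choose the directions successively, for $k=1,\dots,N+1$. We require that they do not depend on the seed, and that the event
$$
\Omega_k\triangleq\big\{|\langle e_k,y_i^u\rangle|\le\varepsilon\ \text{ and }\ |\langle f_k,y_i^v\rangle|\le\varepsilon\ \text{ for all }i\le k\big\}
$$
has probability at least $1-\varepsilon$. This is possible in both cases of the theorem.

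1. If $\mathcal A$ is deterministic, take a unit vector $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to $y_1^u,\dots,y_k^u$. These are at most $2N+1$ linear conditions. Choose $f_k$ in the same way.
2. If $\mathcal A$ is randomized, the $y_i$ are random variables, since the oracle answers are continuous in $(y,\beta)$. Let $(g_n)$ be the standard basis of $\ell^2$. For $i\le k$, the numbers $\langle g_n,y_i^u\rangle$ and $\langle g_n,y_i^v\rangle$ tend to $0$ for every seed, and hence in probability. Take $e_k=f_k=g_n$ for a sufficiently large index $n$ not used before.

*The actual run.* The directions now determine a single function $\Phi\in\mathcal S$. The event $\Omega\triangleq\bigcap_{k=1}^{N+1}\Omega_k$ has probability at least $1-(N+1)\varepsilon$. On $\Omega$, each query $y_k$ satisfies the hypothesis of Lemma 4 at index $k$. By induction on $k$, the run of $\mathcal A$ on $\Phi$ then coincides with the auxiliary run. Its output consequently satisfies $|\langle e_{N+1},\hat u\rangle|\le\varepsilon$.

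By (11), the saddle gap is always nonnegative, and on $\Omega$ it is at least $G-\alpha_{N+1}\varepsilon$. For all sufficiently small $\varepsilon$, it follows that
$$
\mathrm{Err}(\mathcal A;R_u,R_v)\ge\big(1-(N+1)\varepsilon\big)\big(G-\alpha_{N+1}\varepsilon\big).
$$
The parameter $\alpha_{N+1}$ does not depend on $\varepsilon$. Letting $\varepsilon\downarrow0$ and then $G\uparrow\mathcal G$ proves the theorem. ∎

## Appendix C. Explicit estimates

*Proof of Proposition 3(a).* Since $A_N(\rho)\le\rho B_N$ and $R_u^2+\rho^2R_v^2\ge2\rho R_uR_v$, we have $\mathcal G\ge R_uR_v/(2B_N)$. The upper bound is the value of (5) at $\rho=1$.

For $\rho\ge1$ we have $t_1=1$, so
$$
A_N(\rho)\le\beta_1+\rho(B_N-\beta_1).
$$
Equality holds for $\rho$ close to $1$, because for $k\ge2$ the root in (3) is at least $\frac12(1+\sqrt{1+4\beta_1/\beta_k})>1$. Consider the convex function
$$
\varphi(\rho)\triangleq B_N(R_u^2+\rho^2R_v^2)-(R_u^2+R_v^2)\big(\beta_1+\rho(B_N-\beta_1)\big).
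$$
It satisfies $\varphi(1)=0$ and $\varphi'(1)=\beta_1(R_u^2+R_v^2)-B_N(R_u^2-R_v^2)$.

If $\varphi'(1)\ge0$, then $\varphi\ge0$ on $[1,\infty)$, and $\rho=1$ attains the minimum in (5). If $\varphi'(1)<0$, then every $\rho$ slightly larger than $1$ gives a strictly smaller value. ∎

*Proof of Proposition 3(b).* Let $\rho\ge1$, and let $m\in[\![1,N]\!]$ be the largest index with $\theta_m\le\rho$. By induction, $t_k=\theta_k$ and $A_k=\beta\theta_k^2$ for $k\le m$. For $m<k\le N$, the root in (3) is at least $\theta_{m+1}>\rho$, so $t_k=\rho$. This proves the formula for $A_N(\rho)$. The lower bound then follows from (a) and $A_N(\rho)\le\beta\theta_N^2$.

For the upper bound, $\theta_m\ge(m+1)/2$ gives
$$
\frac{A_N(\rho)}\beta=\theta_m^2+(N-m)\rho\ge\Big(\frac{m+1}2-\rho\Big)^2+\rho(N+1-\rho)\ge\rho(N+1-\rho).
$$
Let $r=R_v/R_u\in[0,1]$ and $D=2+(N-1)r$. The stated choice is $\rho=(N+1)/D$, which lies in $[1,(N+1)/2]$. For this choice,
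$$
\frac{R_u^2+\rho^2R_v^2}{4A_N(\rho)}\le\frac{R_u^2}{4\beta}\Big(\frac{D^2}{(N+1)^2(D-1)}+\frac{r^2}{D-1}\Big).
$$
Since $D-1\ge1$ and $D-1\ge Nr$,
$$
\frac{D^2}{D-1}=D+1+\frac1{D-1}\le4+(N-1)r,\qquad\frac{r^2}{D-1}\le\frac rN .
$$
Using also $(N-1)/(N+1)^2\le1/N$, we conclude that
$$
\frac{R_u^2+\rho^2R_v^2}{4A_N(\rho)}\le\frac{R_u^2}{4\beta}\Big(\frac4{(N+1)^2}+\frac{2r}N\Big)=\frac{R_u^2}{\beta(N+1)^2}+\frac{R_uR_v}{2\beta N}.\qquad∎
$$
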